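# Refinement of Parameterised Interleaved Multi-Agent Systems for Universal Temporal-Epistemic Specifications Is Ackermann-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kouvaros and Lomuscio showed that, in a parameterised interleaved interpreted system, a specification with $k$ indices in the universal, next-free logic IACTL$^*$K$_{-X}$ can be checked on $k$ agents. We ask how many agents are needed to check that one template agent satisfies *all* such specifications that another satisfies. We prove that a computable number suffices, that no primitive recursive function of the templates bounds it, and that the problem is Ackermann-complete. This holds with or without knowledge, and also for equivalence of templates. If $AG$ is the only temporal operator, the problem becomes EXPTIME-complete and the number of agents is doubly exponential in the worst case. For the temporal logic CTL$^*_{-X}$, which has unrestricted negation, it is undecidable.

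**Keywords:** Epistemic Logic; Parameterised MAS; Refinement; Cutoffs

## 1. INTRODUCTION

The agents of a multi-agent system (MAS) are rarely designed only once. A verified agent may be optimised, implemented in more detail, or replaced by an abstraction. One then wants to know that whatever held of the old design holds of the new one, however many copies are deployed.

We study this question for the *parameterised interleaved interpreted systems* (PIIS) of Kouvaros and Lomuscio [10]. A PIIS consists of copies of a template agent, which act either alone or all together. For these systems [10] gives the best possible cutoff: a universal temporal-epistemic specification about $k$ agents holds in every instance if it holds in the instance with $k$ agents.

That cutoff grows with the specification, so it does not tell us when two templates are interchangeable. Two templates might agree on all specifications about a hundred agents and disagree on one about a hundred and one. Is there a point, depending only on the templates, after which no new difference can appear?

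We show that there is, and that it can be enormous. Say that $\mathcal S$ *refines* $\mathcal T$ if, for every number of agents, each specification true of $\mathcal T$ is true of $\mathcal S$. Under the semantics of [10], which has no fairness constraints, we obtain the following. The middle row is the main result.

| Specifications | Refinement and equivalence | Agents needed in the worst case |
|---|---|---|
| $AG$ only, with or without $K$ | EXPTIME-complete | doubly exponential |
| ACTL$^*_{-X}$, with or without $K$ | Ackermann-complete | Ackermannian, not primitive recursive |
| CTL$^*_{-X}$, without $K$ | undecidable | no computable bound |

The Ackermannian lower bound may be unexpected. A PIIS has no leader, and whatever one agent does can be copied by any number of others. A *comparison* of two PIIS can nevertheless single out one agent. The first agent to make a move may disable a joint action, while those that copy it disable nothing further. A simulating system can therefore be forced to treat the first agent differently from the rest, and this is enough to increment a counter by one.

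Section 2 defines refinement and characterises it by simulations. Section 3 establishes the cutoff and Section 4 the matching lower bound. Section 5 treats the two neighbouring logics. Section 6 discusses related work.

## 2. REFINEMENT OF PARAMETERISED INTERLEAVED INTERPRETED SYSTEMS

We recall the framework of [10] and then state the problem.

### 2.1 Templates and Their Instances

**Definition 2.1 (Template Agent).** A template $\mathcal T$ has a finite set $L_{\mathcal T}$ of states, an initial state $\iota_{\mathcal T}$, and finite sets of *synchronous* and *asynchronous* actions. Each action is enabled at some states and takes each of them to a unique successor. A function $h$ gives each state a *label*, which is a subset of a finite nonempty set of propositions.

**Definition 2.2 (PIIS).** For a finite nonempty set $I$ of agents, the global states of $\mathcal T(I)$ are the tuples $g\in L_{\mathcal T}^I$. Initially all agents are at $\iota_{\mathcal T}$. A transition $g\to f$ is of one of three kinds:

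- silent, with $f=g$;
- one agent performs an enabled asynchronous action;
- all agents perform one synchronous action, which must be enabled for each of them.

We write $\mathcal T(n)$ when $I=[n]=\{1,\dots,n\}$, and $h(g)$ for the tuple of labels. For a map $\sigma:I\to J$ and a state $g$ of $\mathcal T(J)$, let $g\sigma$ be the state of $\mathcal T(I)$ with $(g\sigma)_i=g_{\sigma(i)}$. The following is the projection and mimicking argument of [10].

**Lemma 2.3.** *If $g\to^*f$, then $g\sigma\to^*f\sigma$. In particular, $f\sigma$ is reachable whenever $f$ is.*

*Proof.* Keep every synchronous action. Replace an asynchronous action of agent $j$ by the same action of each agent in $\sigma^{-1}(j)$ in turn. ∎

### 2.2 Specifications and Refinement

The state formulae $\varphi$ and path formulae $\psi$ of ACTL$^*$K$_{-X}$ are

$$\varphi::=p_i\mid\neg p_i\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid K_i\varphi\mid A\psi,$$
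$$\psi::=\varphi\mid\psi\wedge\psi\mid\psi\vee\psi\mid U(\psi,\psi)\mid R(\psi,\psi).$$

The atom $p_i$ holds at $g$ if $p\in h(g_i)$. The quantifier $A$ ranges over all infinite paths, and $U$ and $R$ are until and release. The formula $K_i\varphi$ holds at $g$ if $\varphi$ holds at every reachable $f$ with $f_i=g_i$. A formula is true in an instance if it holds at the initial state. Formulae cannot refer to the names of actions.

The *invariance fragment* AGK allows $A\psi$ only in the form $AG\varphi=AR(\bot,\varphi)$. It contains all four specifications of the robot example in [10]. Omitting $K$ from the two logics gives ACTL$^*_{-X}$ and AG. Closing ACTL$^*_{-X}$ under negation gives CTL$^*_{-X}$.

**Definition 2.4 (Refinement).** Fix one of these logics. A template $\mathcal S$ *refines $\mathcal T$ at size $n$* if every formula over the agents $[n]$ that is true in $\mathcal T(n)$ is true in $\mathcal S(n)$. It *refines* $\mathcal T$ if it does so at every size. Otherwise, the least size at which it fails to do so is the *separation number*. Two templates are *equivalent* if each refines the other.

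For ACTL$^*$K$_{-X}$, the cutoff theorem of [10] gives a second reading. Refinement says that every indexed specification $\bigwedge_J\varphi(J)$ that holds in all instances of $\mathcal T$ holds in all instances of $\mathcal S$. The separation number is the least number of indices in a counterexample. Our proofs do not depend on this reading.

**Example 2.5.** A robot at a junction turns left or right. In $\mathcal S$ the two turns are asynchronous actions, and in $\mathcal T$ they are synchronous. The one-robot instances are isomorphic, but $AG(\neg\mathit{left}_1\vee\neg\mathit{right}_2)$ is true in $\mathcal T(2)$ and false in $\mathcal S(2)$. The separation number is 2.

Throughout, $s$ is the larger of $|L_{\mathcal S}|$ and $|L_{\mathcal T}|$.

### 2.3 Simulations

**Definition 2.6 (Simulation).** A *simulation at size $n$* is a relation $\le$ between the reachable states of $\mathcal S(n)$ and those of $\mathcal T(n)$ that relates the initial states and for which $g\le g'$ implies:

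1. $h(g)=h(g')$;
2. if $g\to f$, there is a path $g'=g'^{0}\to\dots\to g'^{j}$ with $j\ge1$, such that $g\le g'^{l}$ for all $l<j$, and $f\le g'^{j}$.

A *reachability simulation* has the following weaker condition in place of (2):

2′. if $g\to^*f$, then $g'\to^*f'$ for some $f'$ with $f\le f'$.

A relation of either kind is *epistemic* if $g\le g'$ also implies:

3. if $f$ is reachable and $f_i=g_i$, then $f\le f'$ for some reachable $f'$ with $f'_i=g'_i$.

A *bisimulation* is a simulation whose converse is a simulation.

Condition (2) is a step-by-step form of the stuttering simulation in [10]. The next lemma is of a standard kind [3].

**Lemma 2.7.** *Refinement at size $n$ holds for ACTL$^*_{-X}$, AG and CTL$^*_{-X}$ iff there is, respectively, a simulation, a reachability simulation and a bisimulation at size $n$. For ACTL$^*$K$_{-X}$ and AGK, the same holds with the epistemic versions of the first two.*

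*Proof.* Given such a relation, we show by induction that if $g\le g'$ and $g'\models\varphi$, then $g\models\varphi$. Literals use (1), $K_i$ uses (3), and $AG$ uses (2′). For $A\psi$, take a path from $g$. By (2), after repeating some of its states we can relate it pointwise to a path from $g'$. Path formulae are insensitive to such repetition and monotone in their state subformulae, so the claim follows. For negation, run the induction on the relation and its converse together.

Conversely, put $g\le g'$ if every formula true at $g'$ is true at $g$. Refinement says that the initial states are related, and (1) is clear. For each $g'$ with $g\not\le g'$, choose a formula true at $g'$ and false at $g$. Let $\theta_g$ be the disjunction of these finitely many formulae. Then $g'$ falsifies $\theta_g$ iff $g\le g'$, and $g$ falsifies $\theta_g$.

In the situations of (2), (2′) and (3), the state $g$ falsifies $AR(\theta_g,\theta_f)$, $AG\theta_f$ and $K_i\theta_f$, respectively. Hence so does $g'$, which gives the required path or state. In (2), a path of length zero is extended by a silent transition. If the logic has negation, related states satisfy the same formulae, so the argument also applies to the converse relation. ∎

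Equivalence consists of two refinement checks. The next lemma transfers lower bounds from refinement to equivalence.

**Lemma 2.8.** *Let $\mathcal S$ and $\mathcal T$ have the same initial label. One can construct in polynomial time two templates that, for each of the four universal logics, refine each other at size $n$ iff $\mathcal S$ refines $\mathcal T$ at size $n$.*

*Proof.* Let $\mathcal U$ have a new initial state with a new label, from which two synchronous actions lead to the initial states of disjoint copies of $\mathcal S$ and $\mathcal T$. Let $\mathcal V$ be $\mathcal U$ without the copy of $\mathcal S$. The identity shows that $\mathcal V$ refines $\mathcal U$. A relation witnessing that $\mathcal S$ refines $\mathcal T$, together with the identity, shows that $\mathcal U$ refines $\mathcal V$.

Conversely, restrict a relation witnessing that $\mathcal U$ refines $\mathcal V$ to the copies of $\mathcal S$ and $\mathcal T$. A simulation relates their initial states by (2). A reachability simulation relates $\iota_{\mathcal S}^n$ to some state reachable from $\iota_{\mathcal T}^n$, so adding the pair of initial states preserves (1) and (2′).

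That added pair need not satisfy (3). For AGK, the statement must therefore be read in the following narrower form, which is what we have proved and all that we use: AGK-refinement of $\mathcal T$ by $\mathcal S$ at size $n$ implies mutual AGK-refinement of $\mathcal U$ and $\mathcal V$ at size $n$, which implies AG-refinement of $\mathcal T$ by $\mathcal S$ at size $n$. ∎

## 3. DECIDING REFINEMENT

Let $\mathrm{Ack}_0(x)=x+1$, let $\mathrm{Ack}_{k+1}(x)$ be the $(x+1)$-fold iterate of $\mathrm{Ack}_k$ at $x$, and let $\mathrm{Ack}(x)=\mathrm{Ack}_x(x)$. A bound is *Ackermannian* if it has the form $\mathrm{Ack}(p(x))$ with $p$ primitive recursive. The class Ackermann consists of the problems decidable in Ackermannian time, and completeness is under primitive recursive reductions [16].

A sequence $v_0,v_1,\dots$ in $\mathbb N^d$ is *bad* if there are no $l<j$ with $v_l\le v_j$ componentwise. We use the length function theorem for Dickson's lemma [7, 16] in this form: *if the entries of each $v_j$ are at most $t^{2^j}$, then the length of a bad sequence has an Ackermannian bound in $d+t$.*

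We first analyse condition (2) when an arbitrary set of pairs of local states is allowed. Knowledge will then be handled by a suitable choice of this set.

### 3.1 Configurations

Fix $E\subseteq L_{\mathcal S}\times L_{\mathcal T}$. A *configuration* is a tuple $c\in E^I$, for any finite nonempty $I$. Its *left side* is a state of $\mathcal S(I)$ and its *right side* is a state of $\mathcal T(I)$. Neither has to be reachable.

A *step* $c\to d$ between configurations is a transition, possibly silent, on each side. It is *idle* if the left side does not change. We write $c\Rightarrow d$ for a finite, possibly empty, sequence of idle steps. Restricting a step to a nonempty set of agents gives a step.

**Definition 3.1 (Closed Set).** Let $\mathcal X$ be a set of configurations, and consider a transition from the left side of $c$ to $f$. An *answer in $\mathcal X$* is a sequence $c\Rightarrow d\to d'$ such that $d,d'\in\mathcal X$ and $d'$ has left side $f$. The set $\mathcal X$ is *closed* if every such transition, for every $c\in\mathcal X$, has an answer in $\mathcal X$.

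Let $W_E$ be the union of all closed sets. It is closed and invariant under renaming agents. If $c\Rightarrow d\in W_E$, then $W_E\cup\{c\}$ is closed, so $c\in W_E$.

We cannot delete agents freely from a member of $W_E$, because a deleted agent may have been blocking a synchronous action on the left. Write $c\sqsubseteq C$ if $c$ arises from $C$ by deleting and renaming agents *without changing the set of left states that occur*.

**Lemma 3.2.** *If $c\sqsubseteq C\in W_E$, then $c\in W_E$.*

*Proof.* Let $\mathcal X$ consist of all $c$ such that $c\Rightarrow C|_I$, for some $C\in W_E$ and some set $I$ with $C|_I\sqsubseteq C$. It suffices to show that $\mathcal X$ is closed.

Take such a $c$. Attach each agent outside $I$ to an agent in $I$ that has the same left state in $C$. Any transition from the left side of $c$ extends to the left side of $C$, since attached agents enable the same synchronous actions. Take an answer $C\Rightarrow D\to D'$ in $W_E$. Then $c\Rightarrow D|_I\to D'|_I$ and $D|_I\sqsubseteq D$. If the transition is silent or synchronous, then also $D'|_I\sqsubseteq D'$, and we are done.

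Otherwise some $i\in I$ moved asynchronously. Starting from $D'$, let the agents attached to $i$ repeat its move one at a time, and answer each move in $W_E$. We reach some $D''\in W_E$ with $D''|_I\sqsubseteq D''$. No agent of $I$ has changed its left state on the way. Hence $D'|_I\Rightarrow D''|_I$, and $D'|_I\in\mathcal X$. ∎

The *count* of a pair in a configuration is the number of agents holding it. A set of configurations is *$N$-stable* if membership depends only on the counts truncated at $N$.

**Lemma 3.3.** *There is an Ackermannian function $N(s)\ge 1$ such that $W_E$ is $N(s)$-stable for every $E$.*

*Proof.* Put $N_0=1$ and $N_{j+1}=s^2N_j+2$. We construct configurations $b_0,b_1,\dots$ outside $W_E$ such that all counts of $b_j$ are at most $N_{j+1}$. Given $b_0,\dots,b_{j-1}$, let

$$\mathcal X_j=\{c: b_l\not\sqsubseteq c\text{ for all }l<j\}.$$

This set is $N_j$-stable, and it contains $W_E$ by Lemma 3.2. If it is closed, it equals $W_E$ and we stop. Otherwise, let $b_j$ have the fewest agents among the members of $\mathcal X_j$ that have a transition with no answer in $\mathcal X_j$. Then $b_j\notin W_E$.

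To bound its counts, suppose that a pair $z$ has at least $s^2N_j+3$ holders in $b_j$. Delete a holder $y$ that does not act asynchronously in the unanswered transition. The remaining configuration $b$ is in $\mathcal X_j$ by stability. By minimality, the restricted transition has an answer $b\Rightarrow d\to d'$ in $\mathcal X_j$.

At most one agent acts asynchronously in the given left transition, and at most one does so on the right in $d\to d'$. Set these aside. At least $s^2N_j$ holders of $z$ remain, so $N_j$ of them share a right state in $d$ and share a right state in $d'$. Their left states agree with those of $y$, before and after the transition.

Put $y$ back, and let it copy one of these agents, $y'$. It joins every synchronous action, and it repeats every asynchronous move of $y'$ in an additional idle step. No such repetition is needed in the last step. Every pair held by $y$ is also held by $y'$ at some point, so it lies in $E$. In $d$ and $d'$ we have only increased a count that was already at least $N_j$. We have thus answered the transition of $b_j$ in $\mathcal X_j$, a contradiction.

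It remains to bound the length of the construction. Encode a configuration by its counts, followed by the indicator vector of its set of left states and that of the complementary set. Then $\sqsubseteq$ becomes the componentwise order in dimension at most $s^2+2s$. The sequence $(b_j)$ is bad because $b_j\in\mathcal X_j$. Also $N_{j+1}\le(s^2+2)^{2^j}$. By the length function theorem, the construction stops at an index $j$ with an Ackermannian bound in $s$. Then $W_E=\mathcal X_j$ is $N_j$-stable, and $N_j$ also has an Ackermannian bound. ∎

### 3.2 The Cutoff

**Theorem 3.4.** *For ACTL$^*$K$_{-X}$ and for ACTL$^*_{-X}$, if $\mathcal S$ refines $\mathcal T$ at size $n=s^2N(s)+1$, then $\mathcal S$ refines $\mathcal T$.*

*Proof.* Write $N=N(s)$, and let $\le$ be an epistemic simulation at size $n$. Let $E$ be the set of all pairs $(G_u,G'_u)$ with $G\le G'$ and $u\in[n]$. By (2), the related pairs of states form a closed set of configurations, so they belong to $W_E$.

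Fix any size $k$. Relate reachable states $g$ of $\mathcal S(k)$ and $g'$ of $\mathcal T(k)$ if $(g,g')\in W_E$. We show that this is an epistemic simulation.

The initial configuration of size $n\ge N$ is in $W_E$. So are all larger initial configurations, by stability, and all smaller ones, by Lemma 3.2. Condition (1) holds because the two states of any pair in $E$ have equal labels. For (2), take an answer $c\Rightarrow d\to d'$ in $W_E$. Each configuration on the way to $d$ is in $W_E$, since it reaches $d$ by idle steps.

For (3), let $(g,g')\in W_E$, and let $f$ be reachable with $f_i=g_i$. By the choice of $E$, there are $G\le G'$ and an agent $u$ with $(G_u,G'_u)=(g_i,g'_i)$. Choose $\sigma:[n]\to[k]$ with $\sigma(u)=i$, such that in $F=f\sigma$ each local state of $f$ is held by at least $sN$ agents other than $u$. This is possible because $n-1=s^2N$.

The state $F$ is reachable by Lemma 2.3, and $F_u=G_u$. Hence $F\le F'$ for a reachable $F'$ with $F'_u=g'_i$. For each local state $q$ of $f$, some $N$ agents other than $u$ hold a common pair $(q,\tau(q))$ in $(F,F')$. Define

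$$f'_i=g'_i,\qquad f'_j=\tau(f_j)\quad(j\ne i).$$

Then $f'$ is reachable by Lemma 2.3. Adding $k$ holders of each pair $(q,\tau(q))$ to $(F,F')$ gives a member $C$ of $W_E$, by stability. Since $(f,f')\sqsubseteq C$, Lemma 3.2 gives $(f,f')\in W_E$.

For the logic without knowledge, omit condition (3) throughout. ∎

**Corollary 3.5.** *Refinement and equivalence for ACTL$^*$K$_{-X}$ and ACTL$^*_{-X}$ are in Ackermann.*

*Proof.* Build the two finite instances of Theorem 3.4 and compute the greatest relation that satisfies the required conditions. ∎

## 4. THE LOWER BOUND

Adding knowledge to the logic changes the refinement relation, so a lower bound without knowledge does not automatically give one with it. We first remove this obstacle and then encode counters.

### 4.1 Neutralising Knowledge

**Lemma 4.1.** *From templates $\mathcal S,\mathcal T$ with the same initial label, one can construct in polynomial time templates $\mathcal S^+,\mathcal T^+$ with the same initial label, such that:*

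*(a) a simulation for $\mathcal S,\mathcal T$ at size $n$ yields an epistemic simulation for $\mathcal S^+,\mathcal T^+$ at size $n$;*

*(b) a simulation, or a reachability simulation, for $\mathcal S^+,\mathcal T^+$ at size $n\ge2$ yields one of the same kind for $\mathcal S,\mathcal T$ at size $n$.*

*Proof.* Both new templates have states $\mathit{start}$, $\mathit{wait}_0$ and $\mathit{wait}_1$, with three new labels. An agent begins at $\mathit{start}$ and may move asynchronously to $\mathit{wait}_b$. A synchronous action $\mathit{go}$ takes $\mathit{wait}_b$ to $(\iota,b)$. The *coloured* states $(p,b)$ carry the label of $p$ together with the colour $b$. The original actions act on their first component.

The template $\mathcal T^+$ also has *ghost* states $[\ell,\ell']$, where $\ell,\ell'$ range over the labels of the coloured states of both templates. The label of $[\ell,\ell']$ is $\ell$. We add two synchronous actions $\mathit{esc}_0,\mathit{esc}_1$ and the following transitions:

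- asynchronous moves from $\mathit{start}$, and from every ghost state, to every ghost state;
- every synchronous action takes $[\ell,\ell']$ to $[\ell',\ell']$;
- $\mathit{esc}_b$ takes each coloured state with colour $b$ and label $\ell$ to $[\ell,\ell]$.

(a) Relate reachable states $g,g'$ with equal labels in three cases:

- (i) they are identical and precede $\mathit{go}$;
- (ii) they are coloured and their first components are related by the given simulation;
- (iii) $g$ is coloured and at most one agent of $g'$ is not a ghost.

Condition (2) is immediate in cases (i) and (ii). In case (iii), the ghosts first set $\ell'=\ell$. One action $\mathit{esc}_b$ then turns the remaining agent, if any, into a ghost. All agents now set $\ell'$ to their next required label and perform $\mathit{esc}_0$. Only this last transition can change a label, and every pair on the way falls under (iii).

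For (3), let $f$ be reachable with $f_i=g_i$. In case (i), $f$ precedes $\mathit{go}$, and we take $f'=f$. Otherwise $f$ is coloured. Put $f'_i=g'_i$, and make all other agents ghosts with the labels prescribed by $f$. This state is reachable: the others become ghosts at once, and ghosts block no action on the way of agent $i$ to $g'_i$. The pair $(f,f')$ falls under (iii).

(b) The reachable state $(\mathit{wait}_0,\mathit{wait}_1,\dots,\mathit{wait}_1)$ of $\mathcal S^+(n)$ is related to a state with the same labels, which can only be the same state of $\mathcal T^+(n)$. From there no ghost can arise, since both colours are present and each blocks one escape action. Restrict the relation to this colouring, forget the colours, and keep the reachable states. Conditions (1) and (2), or (1) and (2′), are inherited.

In a simulation, the answer to $\mathit{go}$ relates the two initial states. In a reachability simulation, it relates $\iota_{\mathcal S}^n$ to a state reachable from $\iota_{\mathcal T}^n$, so the pair of initial states can be added. ∎

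### 4.2 Counting by a Show of Hands

A *reset machine* has finite sets $Q$ of locations and $\Gamma$ of counters, and finitely many instructions $\delta=(q,\mathit{op},q')$. The operation increments a counter, decrements a positive counter, or resets a counter to zero. Deciding whether a location $q_f$ is reachable from $q_0$ with all counters initially zero is Ackermann-hard [19, 17, 16].

Given a reset machine, we build a template $\mathcal S$ that executes instructions without regard to the counters, and a template $\mathcal T$ that records the counters.

**The template $\mathcal S$.** Its states are the locations, two states $\delta^\downarrow$ and $\delta^\uparrow$ for each instruction ("hand down" and "hand up"), and two states $\mathit{ok}$ and $\mathit{won}$. All labels are distinct, and $q_0$ is initial. For each $\delta=(q,\mathit{op},q')$ it has the first four transitions below, and it has one more at $q_f$.

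| Action | Kind | Effect |
|---|---|---|
| $\delta$ | synchronous | $q\to\delta^\downarrow$ |
| $\mathit{raise}$ | asynchronous | $\delta^\downarrow\to\delta^\uparrow$ |
| $\mathit{end}$ | synchronous | $\delta^\downarrow\to q'$ and $\delta^\uparrow\to q'$ |
| $\mathit{probe}$ | synchronous | $\delta^\downarrow\to\mathit{ok}$, if $\delta$ is an increment |
| $\mathit{win}$ | synchronous | $q_f\to\mathit{won}$ |

**The template $\mathcal T$.** It consists of a copy of $\mathcal S$, called the *free* part, and of *recording* states $(p,\kappa)$. Here $p$ is a state of $\mathcal S$, or a new state $\delta^\circ$ for an increment $\delta$. The component $\kappa\in\Gamma\cup\{\bot\}$ is the agent's *token*, with $\bot$ meaning none. The label of $(p,\kappa)$ is that of $p$, where $\delta^\circ$ is labelled like $\delta^\downarrow$. The initial state is $(q_0,\bot)$. The recording states have the following transitions.

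- The actions $\delta$ and $\mathit{probe}$ act as in $\mathcal S$ and preserve the token. The action $\mathit{probe}$ is not enabled at $\delta^\circ$, and $\mathit{win}$ is never enabled.
- If $\delta$ increments $\gamma$, a hand can be raised asynchronously in two ways:
$$\text{directly: }(\delta^\downarrow,\kappa)\to(\delta^\uparrow,\gamma),\qquad\text{by a detour: }(\delta^\downarrow,\kappa)\to(\delta^\circ,\kappa)\to(\delta^\uparrow,\kappa).$$
For other instructions, the only way is $(\delta^\downarrow,\kappa)\to(\delta^\uparrow,\kappa)$.
- The action $\mathit{end}$ leads from $\delta^\downarrow$, $\delta^\circ$ and $\delta^\uparrow$ to $q'$. It erases the token $\kappa$ if $\delta$ resets $\kappa$, or if $\delta$ is a decrement and the agent's hand is up. Otherwise it preserves the token.
- If $\delta$ decrements $\gamma$, a synchronous action $\mathit{foul}$ takes every $(\delta^\downarrow,\kappa)$, and every $(\delta^\uparrow,\kappa)$ with $\kappa\neq\gamma$, to the free state $q'$.

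Tokens are a liability for $\mathcal T$, because they block $\mathit{foul}$. The detour avoids a new token, but it gives up $\mathit{probe}$ before any label has changed. It is therefore safe only after the first hand is up.

**Lemma 4.2.** *If $q_f$ is unreachable, there is a simulation for $\mathcal S,\mathcal T$ at every size. If $q_f$ is reachable in fewer than $n$ steps, there is none at size $n$.*

*Proof.* In a reachable state of $\mathcal T(n)$, the agents are all free or all recording. In the second case, let $\nu(g')\in\mathbb N^\Gamma$ count the tokens.

Suppose that $q_f$ is unreachable. Call $(q,\nu)$ *covered* if the machine can reach some $(q,\nu')$ with $\nu'\ge\nu$. Covered pairs remain covered when we lower a counter or execute an enabled instruction. Relate reachable states $g,g'$ with equal labels if $g'$ is free, or is at $\mathit{ok}$, or one of the following holds:

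- (i) the agents are at a location $q$, and $(q,\nu(g'))$ is covered;
- (ii) they are inside an increment $\delta=(q,\mathit{op},q')$, some hand is up, and $(q',\nu(g'))$ is covered;
- (iii) they are inside $\delta=(q,\mathit{op},q')$, either $\delta$ is not an increment or no hand is up, no agent is at $\delta^\circ$, and $(q,\nu(g'))$ is covered.

We check (2). Silent transitions and transitions in the free part are copied. In case (i), $\mathit{win}$ is not enabled, since no $(q_f,\nu)$ is covered. An action $\delta$ is copied and leads to case (iii).

Inside an increment of $\gamma$, $\mathit{probe}$ can occur only in case (iii), where it can be copied. The first hand is raised directly. This adds at most one token $\gamma$ and no other token, so it leads to case (ii). Every later hand is raised by the detour, which preserves the tokens and stays in case (ii) throughout. Copying $\mathit{end}$ leads to case (i), whether or not a hand is up.

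Inside a reset, all transitions are copied. Inside a decrement of $\gamma$, every raising is copied. If some agent with a raised hand holds $\gamma$, then $\mathit{end}$ is copied. This removes at least one token $\gamma$ and leads to case (i). Otherwise $\mathit{end}$ is answered by $\mathit{foul}$. Thus the relation is a simulation.

Now suppose that a run of fewer than $n$ steps reaches $q_f$, and that $\le$ is a simulation at size $n$. We show that for each configuration $(q,\nu)$ of the run, $q^n\le g'$ for some recording state $g'$ with $\nu(g')=\nu$. This holds initially. Among recording states, the only non-silent transitions that preserve labels are the moves from $\delta^\downarrow$ to $\delta^\circ$, and these preserve tokens.

Let $\delta$ be the next instruction of the run. We let $\mathcal S(n)$ perform $\delta$, which can only be answered by $\delta$, and continue as follows.

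*Increment of $\gamma$.* There are fewer than $n$ tokens, so some agent has none. Let it raise its hand. By (2), the last state of $\mathcal T(n)$ before the label changes is related to $(\delta^\downarrow)^n$, and so it must be able to answer $\mathit{probe}$. This is impossible if an agent is at $\delta^\circ$, because that agent blocks $\mathit{probe}$ and cannot leave without changing its label. Hence the hand is raised directly, and exactly one token $\gamma$ is added. Now perform $\mathit{end}$. The answer preserves all tokens.

*Decrement of $\gamma$.* Let one holder of $\gamma$ raise its hand, and perform $\mathit{end}$. That agent blocks $\mathit{foul}$. So the answer is $\mathit{end}$, which removes exactly its token.

*Reset of $\gamma$.* Perform $\mathit{end}$. The answer removes exactly the tokens $\gamma$.

In the end $q_f^n$ is related to a recording state, which cannot answer $\mathit{win}$. This is a contradiction. ∎

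We can now prove the main result.

**Theorem 4.3.** *For ACTL$^*$K$_{-X}$ and for ACTL$^*_{-X}$, refinement and equivalence of templates are Ackermann-complete. Separation numbers have an Ackermannian bound in $s$ and no primitive recursive bound.*

*Proof.* The upper bounds are Theorem 3.4 and Corollary 3.5. Given a reset machine, apply Lemma 4.1 to the templates above. By Lemmas 4.2 and 2.7, if $q_f$ is unreachable, then $\mathcal S^+$ refines $\mathcal T^+$ for both logics. If $q_f$ is reachable, it does so for neither. The class Ackermann is closed under complement, so refinement is Ackermann-hard. Lemma 2.8 transfers this to equivalence.

A primitive recursive bound on separation numbers would let us decide refinement in primitive recursive time, by testing every size up to the bound. This contradicts hardness. ∎

## 5. TWO NEIGHBOURING LOGICS

### 5.1 The Invariance Fragment: Upper Bound

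Lemma 4.2 relies on the intermediate states in condition (2), which the release operator can inspect. When only $AG$ is available, exact counts no longer matter.

**Lemma 5.1.** *For AGK and for AG, refinement is in EXPTIME, and separation numbers are at most $1+s^{2J}$, where $J=s^22^{s^2}$.*

*Proof.* We treat AGK; for AG, omit the epistemic challenges below. Configurations may now use all of $L_{\mathcal S}\times L_{\mathcal T}$. A configuration has *type $(z,Z)$ at agent $x$* if $x$ holds $z$ and $Z$ is the set of pairs held by the other agents. There are at most $J$ types.

Let $\Theta_0$ consist of the types of configurations whose two sides are reachable and have equal labels. By Lemma 2.3, this property depends only on the type. A type in $\Theta_j$ belongs to $\Theta_{j+1}$ if every $(g,g')$ that has this type at an agent $x$ meets all challenges of the following two kinds.

- *Temporal.* If $g\to^*f$, then $g'\to^*f'$ for some $f'$ such that the type of $(f,f')$ at $x$ is in $\Theta_j$.
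- *Epistemic.* If $f$ is reachable and $f_i=g_i$, there is a reachable $f'$ with $f'_i=g'_i$ such that the type of $(f,f')$ at $i$ is in $\Theta_j$.

It suffices to test configurations with at most $s^3+2$ agents. Indeed, keep $x$, $i$, and one of the remaining agents for each triple $(g_y,g'_y,f_y)$ that occurs among them. A reply for the kept agents extends to all agents by Lemma 2.3, and neither type changes. So $\Theta_J=\Theta_{J+1}$ is computable in exponential time.

The configurations that have a type in $\Theta_J$ satisfy (1), (2′) and (3). Hence refinement holds if $\Theta_J$ contains the two *initial types* $(z_0,\emptyset)$ and $(z_0,\{z_0\})$, where $z_0=(\iota_{\mathcal S},\iota_{\mathcal T})$.

Conversely, let $\le$ be an epistemic reachability simulation at size $n=1+s^{2J}$. Call $(z,Z)$ *$N$-realised* if there are $G\le G'$ and an agent $u$ such that $u$ holds $z$, each pair of $Z$ has at least $N$ holders other than $u$, and every local state of $G$ is the left state of a pair in $\{z\}\cup Z$. We show by induction that every $s^{2j}$-realised type is in $\Theta_j$. The case $j=0$ follows from Lemma 2.3.

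Put $N=s^{2j}$. Let $G,G',u$ witness that $(z,Z)$ is $s^2N$-realised, and let $c=(g,g')$ have this type at $x$.

Consider a temporal challenge $f$. For each value $(z',q)$ of $(c_y,f_y)$ with $y\ne x$, reserve a group of $sN$ holders of $z'$ in $(G,G')$. The groups can be chosen disjoint and avoiding $u$. Let $\sigma$ map $u$ to $x$, each group to a corresponding $y$, and every other agent to an agent of $c$ with the same left state. Then $G=g\sigma\to^*f\sigma$. So $G'\to^*F'$ for some $F'$ with $f\sigma\le F'$.

In each group, $N$ agents share a state $\tau(z',q)$ in $F'$. Put $f'_x=F'_u$, and $f'_y=\tau(c_y,f_y)$ for $y\neq x$. Lemma 2.3 gives $g'\to^*f'$. The type of $(f,f')$ at $x$ is $N$-realised by $(f\sigma,F')$, so it is in $\Theta_j$.

For an epistemic challenge $(i,f)$, choose a holder $u'$ of $c_i$ in $(G,G')$. For each state $q$ held in $f$ by an agent $y\ne i$, let $\sigma$ map a separate group of $sN$ agents other than $u'$ to $y$. Map all remaining agents to $i$. There are enough agents, since if such a $y$ exists, then $Z\neq\emptyset$ and $n-1\ge s^2N$. Apply (3) to $u'$ and $f\sigma$, and choose $f'$ from the groups as before, with $f'_i=g'_i$.

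Both initial types are $s^{2J}$-realised, so they lie in $\Theta_J$. Thus refinement at size $n$, membership of the initial types in $\Theta_J$, and refinement at all sizes are equivalent. ∎

### 5.2 The Invariance Fragment: Lower Bound

The remaining constructions use nondeterministic finite automata with labelled states. In a *step* of $n$ copies of an automaton, one action is chosen, and every copy takes some transition for that action.

An automaton is turned into a template as follows. Its actions become synchronous. Each agent has a *switch*, invisible in the label, which it can set to any value asynchronously and which selects its successor at the next synchronous action. Each synchronous action also flips a visible parity bit.

The label-preserving transitions are then exactly those that change at most a switch, and all settings of the switches are mutually reachable. So a simulation or bisimulation between two such templates exists iff an ordinary step-for-step one exists between the $n$ copies of the automata. We leave the switches and the parity bit implicit.

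**Theorem 5.2.** *For AGK and for AG, refinement and equivalence are EXPTIME-complete. Separation numbers are at most $2^{2^{O(s^2)}}$. For each $m\ge2$, there are templates of size polynomial in $m$ whose separation number is finite and at least $2^{2^m-2}$.*

*Proof.* Lemma 5.1 gives the upper bounds. For the lower bounds, let $\mathcal S,\mathcal T$ be automata with the same initial label, let some states of $\mathcal T$ be *bad*, and put $M=2^m-1$. Say that $\mathcal T$ *survives at size $n$* if its $n$ copies have a strategy for matching the labels of $M$ successive steps of $\mathcal S$, one step at a time, with no copy in a bad state after the last step.

*Adding a clock.* We define automata $\mathcal S^\circ,\mathcal T^\circ$. In a new first step, each agent chooses a position $j\in[m]$ and receives the bit 0. Its position and bit are visible from then on. Each action $a$ is replaced by actions $(a,k)$ for $k\in[m]$. The action $(a,k)$ requires bit 1 at positions below $k$ and bit 0 at position $k$. It flips these bits and otherwise acts as $a$.

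A final action leads to a new terminal state with a new label. It requires bit 1 and, in $\mathcal T^\circ$, a state that is not bad. For each $k$, the automaton $\mathcal T^\circ$ also has an alternative first action, which offers all positions except $k$ and enters a copy of $\mathcal S^\circ$.

If all positions are occupied, the bits count the steps in binary, from 0 to $M$. Otherwise $\mathcal T^\circ$ can enter its copy of $\mathcal S^\circ$. So survival at size $n$ gives a simulation at size $n$.

Conversely, take a reachability simulation at size $n\ge m$, and let $\mathcal S^\circ$ occupy all positions. The visible clock forces each step to be answered by exactly one step, and the final action must be answered too. So $\mathcal T$ survives.

Now apply Lemma 4.1. For the resulting templates, survival at size $n$ implies AGK-refinement at size $n$. For $n\ge m$, AG-refinement at size $n$ implies survival. Lemma 2.8 gives the same two implications for mutual refinement.

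*Large separation numbers.* Let $\mathcal S$ allow each agent to display an arbitrary bit at every step. In $\mathcal T$, each agent is in addition alive or dead, invisibly. Agents are initially alive, and being alive is bad. The two actions $b\in\{0,1\}$ allow any new display, and kill the agents that displayed $b$ at the previous step.

From $k$ living agents, $\mathcal S$ can keep $\lfloor k/2\rfloor$ alive by splitting them evenly, and $\mathcal T$ can leave at most that many by killing the larger part. There are $M-1$ such rounds. So $\mathcal T$ survives iff $n<2^{M-1}$.

*Hardness.* Acceptance by alternating Turing machines in polynomial space is EXPTIME-complete [4]. Take such a machine, with binary branching, and an input. Choose a polynomially large $m$ such that the machine halts within $M-1$ steps, and let halting configurations repeat.

In the first step of both automata, each agent visibly chooses a tape cell. At each later step, $\mathcal S$ makes all agents display a common bit $b$. An agent of $\mathcal T$ invisibly stores the control state, the head position and the content of its cell. An action of $\mathcal T$ names the scanned symbol, a branch $e$, and the bit $b$ to display, and it updates the stored data accordingly. An agent blocks the action if its cell is scanned and holds another symbol, or if the control state is universal and $e\ne b$. States with a non-accepting control state are bad.

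If the machine accepts, then $\mathcal T$ survives at every size, by naming the true symbols and following an accepting strategy. If it rejects and $n$ is large, then $\mathcal S$ occupies every cell, which forces true symbols, and chooses the universal branches so as to reach rejection. ∎

### 5.3 Unrestricted Negation

**Theorem 5.3.** *For CTL$^*_{-X}$, refinement coincides with equivalence and is undecidable. Separation numbers have no computable bound.*

*Proof.* The two notions coincide because the logic has negation. We reduce from reachability of a location $q_f$ in a two-counter machine with zero tests [15]. We describe one automaton. An agent holds a token $\kappa$ as in Section 4, and labels reveal everything about a state except its superscripts.

*A test for exactly one raised hand.* There are four states $V^D$, for $D\subseteq\{a,b\}$. At $V^D$, exactly the actions in $D$ are enabled, and they lead to a terminal state. There are also states $H^\beta(e)$, for $\beta\in\{0,1\}$ and $e\in\{\downarrow,\uparrow\}$, with two actions:

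- $\mathit{split}$ takes $H^\beta(\downarrow)$ to $V^{\{a,b\}}$, and takes $H^\beta(\uparrow)$ to either $V^{\{a\}}$ or $V^{\{b\}}$;
- $\mathit{stop}$, enabled only for $\beta=1$, takes $H^1(\downarrow)$ to $V^{\{a,b\}}$ and $H^1(\uparrow)$ to $V^\emptyset$.

Fix a tuple $\vec e$ of hands. Both $H^0(\vec e)$ and $H^1(\vec e)$ can step to a state from which one more step is possible. The first can step to a deadlock iff at least two hands are up. The second can do so iff at least one hand is up. Hence they are bisimilar iff the number of raised hands is not one.

*The machine.* There are states $q^\lambda(\kappa)$ for each location $q$ and each $\lambda\in\{0,1\}$. An action $\mathit{win}$ leads from $q_f^0(\kappa)$ to a state with a new label, and is not enabled at $q_f^1(\kappa)$. A zero test of $\gamma$ from $q$ to $r$ takes $q^\lambda(\kappa)$ to $r^\lambda(\kappa)$, provided that $\kappa\ne\gamma$.

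An increment or decrement $\delta$ of $\gamma$ from $q$ to $r$ takes three steps.

1. The action $\delta$ takes $q^\lambda(\kappa)$ to $X_\delta^\lambda(\kappa,\downarrow)$. In an increment, an agent without a token may go to $X_\delta^\lambda(\gamma,\uparrow)$ instead. In a decrement, a holder of $\gamma$ may go to $X_\delta^\lambda(\bot,\uparrow)$ instead.
2. For all bits $\alpha,\beta$ with $\alpha\oplus\beta=\lambda$, an action $(\alpha,\beta)$ takes $X_\delta^\lambda(\kappa,e)$ to $Y_\delta^{\alpha\beta}(\kappa,e)$.
3. From $Y_\delta^{\alpha\beta}(\kappa,e)$, one action leads to $r^\alpha(\kappa)$ and another to $H^\beta(e)$.

Let $\mathcal S$ and $\mathcal T$ be this automaton with initial states $q_0^0(\bot)$ and $q_0^1(\bot)$, respectively.

Suppose that a run of fewer than $n$ steps reaches $q_f$. We show by backward induction along the run that $q^0(\vec\kappa)$ and $q^1(\vec\kappa)$ are not bisimilar whenever $q$ and the tokens $\vec\kappa$ represent the current configuration. At $q_f$, use $\mathit{win}$. A zero test has only one matching successor, so the induction hypothesis applies. For an increment or decrement, raise exactly one hand, and then move from $X^0_\delta$ to $Y^{00}_\delta$. The reply $Y^{01}_\delta$ fails by the test above. The reply $Y^{10}_\delta$ fails by the induction hypothesis.

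Suppose instead that $q_f$ is unreachable. We match steps on either side, starting from pairs $q^0(\vec\kappa),q^1(\vec\kappa)$ that represent a reachable configuration of the machine. Here $\mathit{win}$ is not enabled, and every step is copied. A step from $X_\delta$ to $Y^{\alpha\beta}_\delta$ is matched by flipping $\alpha$ if exactly one hand is up, and by flipping $\beta$ otherwise.

In the first case the instruction was executed correctly. The next step leads either to identical states or to another pair that represents a reachable configuration. In the second case, the next step leads either to identical states or to bisimilar states $H^0(\vec e),H^1(\vec e)$. So the initial states are bisimilar at every size.

By Lemma 2.7, refinement holds iff $q_f$ is unreachable. A computable bound on separation numbers would decide this. ∎

## 6. CONCLUSIONS AND RELATED WORK

Whether one PIIS template preserves all the universal temporal-epistemic specifications of another can be settled on a single pair of instances. The size of these instances has an Ackermannian bound and no primitive recursive one, although each individual specification needs only as many agents as it mentions. Knowledge does not affect this complexity. Restricting the temporal operators to $AG$ lowers it to EXPTIME.

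**Related Work.** The model, the logic and the copying argument come from [10]. The cutoffs in [10], in its successors [11, 12], and in classical work on reactive systems [5, 6] concern one parameterised system and specifications with a bounded number of indices. They do not compare two templates over all specifications. To our knowledge, that problem had not been posed for PIIS, and no decidability result for it was known.

The closest work on parameterised refinement is in process algebra. Mazur and Lowe [14] develop a type reduction for CSP, and Siirtola and Kortelainen [18] obtain cutoffs for trace refinement. Both restrict the specification process, and neither treats branching-time or epistemic refinement. Theorem 3.4 places no restriction on either template. Simulation between infinite-state systems is often undecidable, even for communication-free processes; see the survey [13]. Aminof et al. [1] study systems with symmetric broadcasts, which resemble our synchronous actions, against given linear-time specifications.

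Several of our tools are borrowed. Lemma 3.3 follows the saturation method for well-structured transition systems [8], with the bounds of [7, 16]. The detour in Section 4 builds on the familiar difference between weak and branching semantics [20]; its use to single out one agent of a population appears to be new. Bertrand et al. [2] prove EXPTIME-completeness and doubly exponential cutoffs for controlling a population of automata, and Theorem 5.2 adapts their combination of halving and a binary counter. The choice of $(\alpha,\beta)$ in Theorem 5.3 is a form of Defender's forcing [9].

**Future Work.** Theorem 5.3 does not cover the logic with both negation and knowledge. It also remains open whether refinement stays decidable under fairness constraints, or in the presence of the environment of [11].

## REFERENCES

[1] B. Aminof, S. Rubin, F. Spegni, and F. Zuleger. Parameterized model-checking of discrete-timed networks and symmetric-broadcast systems. arXiv:2310.02466, 2023.

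[2] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, and A. Godbole. Controlling a population. *Log. Methods Comput. Sci.*, 15(3), 2019.

[3] M.C. Browne, E.M. Clarke, and O. Grumberg. Characterizing finite Kripke structures in propositional temporal logic. *Theor. Comput. Sci.*, 59:115–131, 1988.

[4] A.K. Chandra, D.C. Kozen, and L.J. Stockmeyer. Alternation. *J. ACM*, 28(1):114–133, 1981.

[5] E.A. Emerson and V. Kahlon. Reducing model checking of the many to the few. In *Proc. of CADE'00*, pages 236–254, 2000.

[6] E.A. Emerson and K.S. Namjoshi. Reasoning about rings. In *Proc. of POPL'95*, pages 85–94, 1995.

[7] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's Lemma. In *Proc. of LICS'11*, pages 269–278, 2011.

[8] A. Finkel and Ph. Schnoebelen. Well-structured transition systems everywhere! *Theor. Comput. Sci.*, 256:63–92, 2001.

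[9] P. Jančar and J. Srba. Undecidability of bisimilarity by Defender's forcing. *J. ACM*, 55(1), 2008.

[10] P. Kouvaros and A. Lomuscio. Automatic verification of parameterised interleaved multi-agent systems. In *Proc. of AAMAS'13*, 2013. arXiv:1301.6431.

[11] P. Kouvaros and A. Lomuscio. A cutoff technique for the verification of parameterised interpreted systems with parameterised environments. In *Proc. of IJCAI'13*, 2013.

[12] P. Kouvaros and A. Lomuscio. Parameterised verification for multi-agent systems. *Artif. Intell.*, 234:152–189, 2016.

[13] A. Kučera and P. Jančar. Equivalence-checking on infinite-state systems: Techniques and results. *Theory Pract. Log. Program.*, 6(3), 2006.

[14] T. Mazur and G. Lowe. A type reduction theory for systems with replicated components. *Log. Methods Comput. Sci.*, 8(1), 2012.

[15] M.L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

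[16] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory*, 8(1), 2016.

[17] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In *Proc. of MFCS'10*, pages 616–628, 2010.

[18] A. Siirtola and J. Kortelainen. Multi-parameterised compositional verification of safety properties. *Inf. Comput.*, 244, 2015.

[19] A. Urquhart. The complexity of decision procedures in relevance logic II. *J. Symb. Log.*, 64(4):1774–1802, 1999.

[20] R.J. van Glabbeek and W.P. Weijland. Branching time and abstraction in bisimulation semantics. *J. ACM*, 43(3):555–600, 1996.
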